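# The Price of Missing at Random in Private Vertical Federated Learning: A Phase Transition for Gaussian Data with Protected Missing Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated learning a client may hold no record for a subject, and this fact can be as sensitive as the record itself. We study the synthesis of Gaussian data from $N$ subjects and $K$ clients. Blocks are missing at random under an unknown mechanism whose complete-case probability is bounded below. The transcript is public and must be $\epsilon$-differentially private in each subject–client cell, including whether the cell is missing.

Suppose that the covariance has spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$, that $K/\log N\to\infty$, and that the dimension is $N^{o(1)}$. We prove that the minimax total variation error lies between $N^{-\gamma(\kappa,4\epsilon)-o(1)}$ and $N^{-\gamma(\kappa,\epsilon)+o(1)}$, where
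$$\gamma(\kappa,\epsilon)=\frac12\min\left\{1,\ \frac{\log\coth(\frac14\log\kappa)}{\log\coth(\frac14\epsilon)}\right\}.$$
Thus the parametric exponent survives when $\kappa\le e^{\epsilon}$ and is lost when $\kappa>e^{4\epsilon}$, even if 99% of the cases are complete. As $\epsilon\to0$, the two exponents agree to first order and vanish like $1/\log(1/\epsilon)$. The upper bound uses one round of communication and unrestricted computation. The lower bound allows arbitrary interaction. The parametric exponent returns if the data are missing completely at random, if the patterns are public, or if there is a trusted curator.

## 1. INTRODUCTION

Vertical federated learning (VFL) combines institutions that hold different variables on the same subjects. In practice, each institution lacks some subjects altogether. Tang, Feng, Li and Wang (2025) call this *client-wise missingness*. They ask for private synthetic data that remain valid when blocks are missing at random (MAR), and not only missing completely at random (MCAR). They introduce a cell-level privacy notion, vertical distributed attribute differential privacy (VDADP), and three Gaussian copula procedures. The error bound of their one-step MAR procedure contains a bias that does not vanish. To reduce it they propose iterated imputation, with a privacy budget that adds over iterations.

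A basic question lies behind these procedures. Without privacy, a MAR mechanism can be ignored in likelihood inference (Rubin, 1976), and a Gaussian law can be estimated at rate $N^{-1/2}$. Is this rate still available under vertical privacy?

The answer depends on whether the missing pattern is protected. In the procedures of Tang et al., clients transmit ranks of their observed entries, so the server learns the pattern. Under MAR, however, the pattern is a randomized function of the sensitive values. If inspections are triggered by poor financial figures, the existence of an inspection record is evidence about those figures. We therefore count "missing" as one of the values that a protected cell can take.

Two streams of earlier work are relevant. The first concerns private inference from vertically partitioned data. McGregor et al. (2010) proved limits for two-party inner products, and Cohen-Addad et al. (2023) studied pattern counting across servers. Amorino and Gloter (2023) obtained minimax rates under componentwise local privacy. For two servers, minimax rates are known for a correlation (Chakraborty et al., 2025), for non-interactive covariance estimation (Zare Moayedi et al., 2026), and for linear regression with sample-splitting protocols (Auddy et al., 2026). These works assume complete data, and the budget does not enter the exponent of $N$.

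The second stream concerns privacy with missing data. It includes private EM algorithms (Zhang and Zhang, 2021), synthesis from an incomplete table (Mohapatra et al., 2024), and privacy amplification by missingness (Roburin et al., 2026). Long et al. (2026) treat vertically distributed data with blockwise missingness and give an optional privacy calibration. To our knowledge, neither stream gives a minimax lower bound that reflects the cost of MAR under vertical privacy.

We show that this cost can change the exponent of convergence in a well-conditioned Gaussian model. Let $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The observed likelihood can be approximated to accuracy about $\rho^d$ by a polynomial of degree $d$ in the missing indicators. Estimating that polynomial privately multiplies the noise by about $\epsilon^{-d}$ when $\epsilon$ is small. Balancing the two effects gives the upper bound (Theorem 1).

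The main result (Theorem 2) is that this multiplicative price is unavoidable once there are at least $C\log N$ clients. No protocol with a public transcript obtains a better exponent than our one-round procedure does with four times the budget. For fixed $K$ and $\kappa>e^{4\epsilon}$, the same construction shows that the constant in front of $N^{-1/2}$ is exponential in $K$. The polynomial lower bound extends to copula correlations and regression coefficients (Section 4).

The central step is to construct two exactly Gaussian, exactly MAR models whose observed laws differ, up to a negligible error, only in a parity of many missing indicators. Several supporting ideas come from elsewhere. Our matrix series is a finite-dimensional form of the Eyre and Milton (1999) scheme for composites. Noise-dependent exponents are familiar from population recovery (Polyanskiy et al., 2017). Our treatment of interaction adapts the clean-up argument of Girish et al. (2023), with small random tilts as in Eldan (2020), and the restriction argument of Agrawal (2020). All proofs are in the Appendix.

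## 2. METHODOLOGY

### 2.1 Problem Setup and Notation

Client $k\in[K]$ is responsible for a block of $p_k\ge1$ variables, and $p=\sum_kp_k$. The complete vectors $\mathbf x_1,\dots,\mathbf x_N$ are independent with law $\mathcal N(\mu,\Sigma)$ and density $\phi_\theta$, where $\theta=(\mu,\Sigma)$ belongs to
$$\Theta=\{\theta:\ \|\mu\|_2\le1,\ \kappa^{-1/2}I\preceq\Sigma\preceq\kappa^{1/2}I\}.$$
Write $\|\theta-\theta'\|^2=\|\mu-\mu'\|_2^2+\|\Sigma-\Sigma'\|_F^2$.

Let $O_i\subseteq[K]$ be the set of clients that observe subject $i$. A subscript $O$ selects the corresponding blocks. The pairs $(\mathbf x_i,O_i)$ are independent, and the mechanism is MAR:
$$\mathbb P(O_i=O\mid \mathbf x_i=x)=g_O(x_O),\qquad g_O\ge0,\qquad \sum_Og_O(x_O)=1\ \text{ for all }x.$$
Let $\mathcal G$ be the class of such mechanisms with $g_{[K]}(x)\ge\varpi$ for all $x$. Cell $(i,k)$ contains the $k$th block of $\mathbf x_i$ if $k\in O_i$, and the symbol NA otherwise. Client $k$ sees only its own column of cells.

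A *protocol* has a public random seed and any finite number of steps. At each step, a client determined by the transcript so far sends a message. The law of the message depends on that transcript and on the client's column. Private coins retained between steps add nothing, since they can be resampled from their conditional law. Message sizes and reuse of subjects are unrestricted.

**Definition 1** (VDADP, after Tang et al., 2025). A protocol is $\epsilon$-VDADP if changing one cell, possibly to or from NA, changes the probability of every set of transcripts by a factor of at most $e^\epsilon$.

**Remark 1.** Every message counts as released. This covers protocols that protect each client against the coalition of all the others. It does not cover protocols that rely on cryptographic assumptions or on an honest majority.

The law $\widehat P$ of a synthetic record may be any function of the transcript. The minimax risk is
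$$\mathcal R_N=\inf_{\epsilon\text{-VDADP protocol},\ \widehat P}\ \ \sup_{\theta\in\Theta,\ g\in\mathcal G}\ \mathbb E\,\mathrm{TV}\big(\widehat P,\mathcal N(\mu,\Sigma)\big).$$
Throughout, $\kappa>1$, $\epsilon>0$ and $\varpi\in(0,1)$ are fixed, and $N\ge8$. Positive constants $c,C$ may depend on $\kappa,\epsilon,\varpi$ and may change from line to line. Put
$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}=\tanh\Big(\frac{\log\kappa}4\Big),\qquad \Lambda=\coth\frac\epsilon4,\qquad \gamma(\kappa,\epsilon)=\frac12\min\Big\{1,\frac{\log(1/\rho)}{\log\coth(\epsilon/4)}\Big\}.$$

### 2.2 Preliminary

**Expansion of the Observed Likelihood.** For one subject, let $R_k=1$ if $k\in O$ and $R_k=-1$ otherwise. Let $R$ be the diagonal $p\times p$ matrix equal to $R_k$ on block $k$, and let $\Pi=(I+R)/2$. Let $z=\Pi x$ be the zero-filled record. The loss is
$$q_\theta=(x_O-\mu_O)^\top\Sigma_O^{-1}(x_O-\mu_O)+\log\det\Sigma_O .$$
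The matrix $W=(\Sigma-I)(\Sigma+I)^{-1}$ has operator norm at most $\rho$.

**Lemma 1.** *We have $q_\theta=\sum_{j\ge0}q_\theta^{[j]}$, where*
$$q_\theta^{[j]}=(z-\mu)^\top(I-W)(-RW)^j\,\Pi\,(z-\mu)-\frac1j\operatorname{tr}\{(-RW)^j\},$$
*and for $j=0$ the last term is replaced by $-\log\det(I-W)$. With $z_0=1$, write*
$$q^{[j]}_\theta=\sum_{0\le a\le b\le p}h^{[j]}_{\theta,ab}(R)\,z_az_b .$$
*Then $h^{[j]}_{\theta,ab}$ has degree at most $j+1$ in $(R_1,\dots,R_K)$, and*
$$\max_{R}\big|h^{[j]}_{\theta,ab}(R)-h^{[j]}_{\theta',ab}(R)\big|\le Cp\,(j+1)\rho^j\,\|\theta-\theta'\|. \tag{2.1}$$

**Privatization of the Missing Pattern.** For $|u|\le b$ and a budget $e>0$, let $\mathrm{RR}_{b,e}(u)$ be the random variable with values $\pm b\coth(e/2)$ and mean $u$. This is debiased randomized response (Warner, 1965), and it is $e$-differentially private. We identify a function on $\{\pm1\}^K$ with its multilinear extension to $\mathbb R^K$.

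**Lemma 2.** *Let $h$ have degree at most $j$, and let $\widehat R_k=\mathrm{RR}_{1,e}(R_k)$ independently. Then*
$$\mathbb E\,h(\widehat R)=h(R),\qquad |h(\widehat R)|\le\coth(e/4)^{\min(j,K)}\max_{\{\pm1\}^K}|h| .$$

### 2.3 The Truncated-Likelihood Data Sanitization Method under MAR

The two lemmas suggest truncating the series at an order $d$ and evaluating it at privatized signs. Nearly all of the budget goes to the signs, because each term involves many signs but at most two values. Set
$$\epsilon_1=\epsilon\Big(1-\frac1{\log N}\Big),\qquad \epsilon_2=\frac{\epsilon}{2p^2\log N},\qquad M=C_0\sqrt{\log N},$$
where $C_0\ge1$ is a sufficiently large constant. Let $\Theta_N\subset\Theta$ be a smallest $N^{-1}$-net.

**Algorithm 1 (TLDS).**

1. For each subject $i$, client $k$ releases $\widehat R_{ik}=\mathrm{RR}_{1,\epsilon_1}(R_{ik})$.
2. The client clips its zero-filled coordinates to $[-M,M]$. It applies $\mathrm{RR}_{M^2,\epsilon_2}$ independently to each of their monomials of degree one or two.
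3. The server forms $\widehat Z_{i,ab}$, an unbiased estimate of the clipped product $z_{ia}z_{ib}$. This is $1$ if $a=b=0$, a single release if one client is involved, and a product of two releases otherwise.
4. The server finds a minimizer $\widehat\theta=(\widehat\mu,\widehat\Sigma)$ over $\Theta_N$ of
$$\widehat{\mathcal L}(\theta)=\frac1N\sum_{i=1}^N\sum_{j=0}^d\sum_{a\le b}h^{[j]}_{\theta,ab}(\widehat R_i)\,\widehat Z_{i,ab}.$$
5. The server draws any number of complete synthetic records from $\widehat P=\mathcal N(\widehat\mu,\widehat\Sigma)$.

The algorithm uses one round and never models the missing mechanism.

## 3. THEORETICAL JUSTIFICATION

### 3.1 Preliminary Results

The lower bound rests on two results. The first says that interaction does little to reveal a parity of private signs.

**Lemma 3.** *Let $r\ge2$. For each $i\le N$, let a fixed set $\mathcal P_i$ of $r$ parties hold signs $s_{il}$, $l\in\mathcal P_i$. Under $\mathbb P_\lambda$, $|\lambda|\le1$, the rows are independent with mass functions*
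$$2^{-r}\Big(1+\lambda\alpha_i\prod_{l\in\mathcal P_i}s_{il}\Big),\qquad|\alpha_i|\le\tfrac12 .$$
*Suppose the transcript of a protocol is $\epsilon'$-differentially private in each sign, and put $\eta=\tanh(\epsilon'/2)$. Then its laws under $\mathbb P_1$ and $\mathbb P_{-1}$ are within total variation distance $90\,r^2\eta^{r-3/2}\|\alpha\|_2$.*

The second hides a shift of a Gaussian mean in such a parity. Here $e_1$ is the first coordinate vector.

**Proposition 1.** *Fix an odd integer $J$, a number $q\ge1$, and $\rho_0\in(0,\rho)$. There are constants $m$ and $C$, which may depend on these, with the following property. Let $r\ge2$ and $B=Cr^C\rho_0^{-r}$, and consider $2m(r+1)$ clients with one variable each.*

*There are a covariance $\Sigma$ and, for each $|t|\le1/B$, mechanisms $g^\pm\in\mathcal G$ such that, for every $\epsilon$-VDADP protocol, the transcript laws under $(\pm te_1,\Sigma,g^\pm)$ are within total variation distance*
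$$C\Big\{r^2(\tanh\epsilon)^{r}\sqrt N\,|t|B+N|t|^{J+2}B^{(J+1)/2}+N(|t|B)^q\Big\}. \tag{3.1}$$
*The same bound holds if subject $i$ uses its own value $t_i$ with $|t_i|\le|t|$. The spectrum of $\Sigma$ lies in a compact subset of $(\kappa^{-1/2},\kappa^{1/2})$ that does not depend on $r$.*

*For $J=1$ one may take $m=1$ and also $\rho_0=\rho$, with the spectrum in the closed interval.*

In words, a mean shift of nearly $\rho^r$ can be made as hard to detect as a parity of $r$ private signs. The last two terms of (3.1) come from making both models exactly Gaussian and exactly MAR.

### 3.2 Privacy Guarantee and Utility Guarantee

**Theorem 1** (Privacy and Utility of TLDS). *Algorithm 1 is $\epsilon$-VDADP. For a choice of $d$ depending only on $N,K,\kappa,\epsilon$,*
$$\sup_{\theta\in\Theta,\,g\in\mathcal G}\mathbb E\,\mathrm{TV}\big(\widehat P,\mathcal N(\mu,\Sigma)\big)\le C(p\log N)^{C}\min\Big\{N^{-\gamma(\kappa,\epsilon)},\ \frac{\max(1,\rho\Lambda)^K}{\sqrt N}\Big\}.$$

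Theorem 1 has no persistent MAR bias. For fixed $\kappa$ and $\epsilon$, a sample size polynomial in $p$ and in the inverse accuracy suffices, although there are $2^K$ possible patterns. The next theorem shows that the form of both terms is forced.

**Theorem 2** (Lower Bound for Interactive Protocols).

*(a) For every $\gamma>\gamma(\kappa,4\epsilon)$ there are $C_\gamma$ and $N_\gamma$ such that, for any block sizes,*
$$\mathcal R_N\ge N^{-\gamma}\qquad\text{whenever } N\ge N_\gamma\text{ and }K\ge C_\gamma\log N.$$

*(b) For fixed $K\ge6$ and fixed block sizes,*
$$\liminf_{N\to\infty}\sqrt N\,\mathcal R_N\ge cK^{-C}(\rho\coth\epsilon)^{K/2}.$$

*Both bounds already hold for the expected absolute error in estimating one marginal distribution function at the point $0$.*

The base $\rho\coth\epsilon$ exceeds one exactly when $\kappa>e^{4\epsilon}$. The exponent in (a) does not depend on $\varpi$, so any fixed fraction of incomplete cases is enough. Combining the two theorems gives the following.

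**Corollary 1** (Phase Transition). *If $K/\log N\to\infty$ and $p=N^{o(1)}$, then*
$$N^{-\gamma(\kappa,4\epsilon)-o(1)}\le\mathcal R_N\le N^{-\gamma(\kappa,\epsilon)+o(1)}.$$
*In particular, $\mathcal R_N=N^{-1/2+o(1)}$ when $\kappa\le e^\epsilon$, and $\mathcal R_N$ is polynomially larger when $\kappa>e^{4\epsilon}$. For fixed $\kappa$, as $\epsilon\to0$, both exponents equal*
$$(1+o(1))\,\frac{\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}}{2\log(1/\epsilon)} .$$

For example, when $\kappa=4$ and $\epsilon=0.1$, the exponent lies between $0.14$ and $0.24$. This slowdown requires MAR, protected patterns and the vertical partition together.

**Theorem 3** (Three Relaxations). *For every $\kappa$ and $\epsilon$, the minimax risk is at most $C(p\log N)^CN^{-1/2}$ under any one of the following changes:*

1. *the mechanism is MCAR;*
2. *the patterns are public, and only the observed values are protected;*
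3. *a trusted curator holds all cells and releases an $\epsilon$-differentially private output.*

## 4. APPLICATION TO COPULA CORRELATIONS AND REGRESSION COEFFICIENTS

Theorem 2 applies to every Gaussian copula model that contains the laws in $\Theta$. One might hope that only the margins are affected, or that a fully observed response removes the difficulty. Neither is true.

**Corollary 2.** *Let one client hold a response $Y$ that is always observed, and let the joint law of response and covariates have its parameter in $\Theta$. Let $\gamma>\gamma(\kappa,4\epsilon)$, $K\ge C_\gamma\log N$ and $N\ge N_\gamma$. Then every $\epsilon$-VDADP protocol has worst-case expected absolute error at least $N^{-\gamma}$ for each of the following:*

1. *the correlation between $Y$ and the first covariate;*
2. *the first coefficient in the linear regression of $Y$ on the covariates.*

*This holds even if all univariate margins are known.*

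An estimate fitted to synthetic data is a randomized function of the transcript. Hence, in this regime and for $\kappa>e^{4\epsilon}$, no synthesis method that protects the patterns yields uniformly root-$N$ regression estimates. This remains true for any number of rounds of imputation.

## 5. CONCLUSION

When missing patterns are protected, correcting MAR bias requires information about many clients jointly, and each further order of correction multiplies the privacy noise. For Gaussian data with many clients, we have determined the resulting exponent up to a factor of four in the budget, and to first order as $\epsilon\to0$.

Three questions remain open. The exact transition between $\kappa=e^\epsilon$ and $\kappa=e^{4\epsilon}$ is not determined. Our upper bound assumes Gaussian margins, whereas the lower bounds also cover unknown margins. Finally, Algorithm 1 searches a net and is not claimed to be computationally efficient.

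## APPENDIX

### A. Proofs of the Upper Bounds

**Proof of Lemma 1.** Since $I+W=\Sigma(I-W)$,
$$I+RW=\Pi(I+W)+(I-\Pi)(I-W)=(\Pi\Sigma+I-\Pi)(I-W).$$
The matrix $\Pi\Sigma+I-\Pi$ is block triangular with determinant $\det\Sigma_O$. Moreover, $(\Pi\Sigma+I-\Pi)^{-1}\Pi$ is $\Sigma_O^{-1}$ padded with zeros. So the padded inverse equals $(I-W)(I+RW)^{-1}\Pi$, and
$$\log\det\Sigma_O=\log\det(I+RW)-\log\det(I-W).$$
Both expand in convergent series because $\|RW\|_{\rm op}\le\rho<1$. Finally, $W=I-2(\Sigma+I)^{-1}$ gives $\|W-W'\|_{\rm op}\le2\|\Sigma-\Sigma'\|_{\rm op}$, and
$$\|(RW)^j-(RW')^j\|_{\rm op}\le j\rho^{j-1}\|W-W'\|_{\rm op}.$$
These imply (2.1). ∎

**Proof of Lemma 2.** Unbiasedness follows from multilinearity and independence. The polynomial $u\mapsto h(u\operatorname{sign}\widehat R)$ has degree $n\le\min(j,K)$ and is bounded by $\max_{\{\pm1\}^K}|h|$ on $[-1,1]$. By the extremal property of Chebyshev polynomials, its absolute value at $u\ge1$ is at most $(u+\sqrt{u^2-1})^n\max|h|$. At $u=\coth(e/2)$ the base equals $\coth(e/4)$. ∎

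**Proof of Theorem 1.** A cell affects one release of budget $\epsilon_1$ and at most $2p^2$ releases of budget $\epsilon_2$. This proves privacy.

For utility we may assume $p\le N$, so that $\log|\Theta_N|\le Cp^2\log N$. Let $L_N$ denote any factor of the form $C(p\log N)^C$. Let $\theta^*$ be the true parameter, let $\theta^\circ$ be its nearest net point, and put $\mathcal L(\theta)=\mathbb E\,q_\theta$.

*Curvature.* For each $\theta$, the function $g_O(x_O)\phi_\theta(x_O)$ is a probability density for $(O,x_O)$, and $g$ cancels in likelihood ratios. So $\mathcal L(\theta)-\mathcal L(\theta^*)$ is twice a Kullback–Leibler divergence. Bound this divergence below by the squared Hellinger distance and keep only the complete pattern (compare Chérief-Abdellatif and Näf, 2026). This gives
$$\mathcal L(\theta)-\mathcal L(\theta^*)\ge4\varpi(1-e^{-b}),$$
$$b=\tfrac18(\mu-\mu^*)^\top\bar\Sigma^{-1}(\mu-\mu^*)+\tfrac12\log\frac{\det\bar\Sigma}{\sqrt{\det\Sigma\det\Sigma^*}},$$
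where $\bar\Sigma=(\Sigma+\Sigma^*)/2$. Strong concavity of $\log\det$ on $\Theta$ gives $b\ge c\|\theta-\theta^*\|^2$. Since $\Theta$ has squared diameter at most $Cp$,
$$\mathcal L(\theta)-\mathcal L(\theta^*)\ge c\|\theta-\theta^*\|^2/p. \tag{A.1}$$

*Deviation.* Let $d\le d_{\max}=\lceil\log N/(2\log(1/\rho))\rceil$, and put
$$\zeta=\rho^d+N^{-1/2}\max(1,\rho\Lambda)^{\min(d,K)}.$$
Since $\coth(\epsilon_1/4)\le\Lambda(1+C/\log N)$, we have $\coth(\epsilon_1/4)^j\le C\Lambda^j$ for $j\le d+1$. By (2.1) and Lemma 2, $\widehat{\mathcal L}(\theta)-\widehat{\mathcal L}(\theta^\circ)$ is an average of independent terms bounded by
$$L_N\max(1,\rho\Lambda)^{\min(d,K)}\|\theta-\theta^\circ\|.$$
Its mean differs from $\mathcal L(\theta)-\mathcal L(\theta^\circ)$ by at most $L_N(\rho^d+N^{-1})\|\theta-\theta^\circ\|$. Here $\rho^d$ comes from truncating the series, and $N^{-1}$ from clipping with $C_0$ large. Hoeffding's inequality and a union bound show that, with probability at least $1-1/N$,
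$$\big|\widehat{\mathcal L}(\theta)-\widehat{\mathcal L}(\theta^\circ)-\mathcal L(\theta)+\mathcal L(\theta^\circ)\big|\le L_N\zeta\|\theta-\theta^\circ\|\quad\text{for all }\theta\in\Theta_N. \tag{A.2}$$

*Conclusion.* By (2.1), $\mathcal L(\theta^\circ)-\mathcal L(\theta^*)\le L_N/N$. On the event (A.2), minimality of $\widehat\theta$ and (A.1) give
$$\|\widehat\theta-\theta^*\|^2\le L_N\zeta\big(\|\widehat\theta-\theta^*\|+N^{-1}\big)+L_N/N. \tag{A.3}$$
Since $\zeta\ge N^{-1/2}$, it follows that $\|\widehat\theta-\theta^*\|\le L_N\zeta$. Pinsker's inequality bounds the total variation error by $C\|\widehat\theta-\theta^*\|$. The complementary event contributes at most $1/N$.

The choice $d=\lceil\log N/(2\log\max(\Lambda,1/\rho))\rceil$ gives $\zeta\le CN^{-\gamma(\kappa,\epsilon)}$. The choice $d=d_{\max}$ gives the second bound. ∎

**Proof of Theorem 3.** (1) Under MCAR, $\mathbb E\,z_az_b$ equals $\mathbb E\,x_ax_b$ times the probability that the clients involved observe the subject, with $x_0=1$. That probability is at least $\varpi$, and it is the mean of a polynomial of degree at most two in the signs. The releases of Algorithm 1 estimate both $\mathbb E\,z_az_b$ and this probability to accuracy $L_N/\sqrt N$. Take ratios, form the mean and covariance, and project onto $\Theta$.

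(2) Use the true signs in Algorithm 1, with $d=d_{\max}$. The preceding proof applies with $\Lambda$ replaced by $1$.

(3) The curator computes $\widehat{\mathcal L}$ with $d=d_{\max}$, the true signs and the clipped values. Its sensitivity is at most $L_N/N$. The exponential mechanism over $\Theta_N$ (McSherry and Talwar, 2007) returns an $L_N/N$-approximate minimizer with probability at least $1-1/N$. So (A.3) holds with $\zeta=2N^{-1/2}$. ∎

### B. Proof of Lemma 3

Write $\chi_i=\prod_{l\in\mathcal P_i}s_{il}$, and let $\mathcal T$ be the transcript. We first show that, under $\mathbb P_0$,
$$\Big\|\,\mathbb E\Big[\sum_i\alpha_i\chi_i\,\Big|\,\mathcal T\Big]\Big\|_2\le8e\,r^2\eta^{r-3/2}\|\alpha\|_2. \tag{B.1}$$
We use Burkholder's (1988) inequality: for $n\ge2$, the $L^n$ norms of a martingale started at zero and of its square function are within a factor $n-1$ of each other.

**Step 1: extra messages.** Each message depends on the signs of only one party. So the parties' sign vectors $s_l$ remain independent given the history. Let $b_l$ and $V_l$ be the current conditional mean and covariance of $s_l$. Put $H=64r^3/\eta$ and $\tau=1/(4\sqrt N)$.

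We enlarge the history as follows. After a message of party $l$, as long as $V_l$ has an eigenvalue $\xi>H$ with unit eigenvector $v$, the party broadcasts a sign $\sigma$ with
$$\mathbb P(\sigma\mid s,\text{history})=\tfrac12\big(1+\sigma\tau\langle v,s_l-b_l\rangle\big).$$
This is valid because $|\tau\langle v,s_l-b_l\rangle|\le1/2$. The original messages ignore these signs.

Given the history alone, $\sigma$ is uniform, and it moves $b_l$ by $\sigma\tau\xi v$. The martingale $b_l$ has expected total squared increment at most $N$. So the number of extra signs is finite almost surely. By construction, whenever one party sends anything, every other party $l'$ has $V_{l'}\preceq HI$.

**Step 2: a supermartingale.** Let $S=\sum_i\alpha_i\prod_{l\in\mathcal P_i}b_{il}$, the conditional mean of $\sum_i\alpha_i\chi_i$. Let $u_l$ be the gradient of $S$ in $b_l$. It does not depend on $b_l$. Consider
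$$\Xi=S^2+\sum_lu_l^\top(V_l-HI)u_l .$$
Suppose party $l$ sends something. Then $u_l$ is fixed, and $S^2+u_l^\top V_lu_l$ is preserved in conditional mean by the law of total variance. For $l'\ne l$, the matrix $V_{l'}-HI\preceq0$ is fixed and $u_{l'}$ makes a martingale step. So that term does not increase in conditional mean.

Thus $\Xi$ is a bounded supermartingale. It starts at zero because $r\ge2$. At the end of the protocol, Hölder's inequality gives
$$\mathbb ES^2\le H\sum_l\mathbb E\|u_l\|_2^2\le Hr\|\alpha\|_2^2\max_{i,l}\|b_{il}\|_{2r}^{2r-2}. \tag{B.2}$$

**Step 3: the extra signs reveal little about any one input.** Fix $(i,l)$. For each extra sign of party $l$, put $y=\tau|v_i|$. Let $Q^2$ be the sum of $y^2$ over these signs. Each sign moves $b_{il}\in[-1,1]$ by at least $Hy$. Burkholder's inequality therefore gives $\|Q\|_n\le n/H$ for all $n\ge2$.

Let $Z$ be the log-likelihood ratio of the extra signs, comparing the true input with the input in which $s_{il}$ is flipped. Each summand of $Z$ has absolute value at most $4y$. Its conditional mean given $s$ and the history is a Kullback–Leibler divergence, and the chi-square bound places it in $[0,6y^2]$. Applying Burkholder's inequality to the centered sum gives
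$$\|Z\|_n\le8n\|Q\|_n+6\|Q\|_{2n}^2\le32n^2/H .$$

The original messages contribute a log-likelihood ratio in $[-\epsilon',\epsilon']$. So the mean of $s_{il}$, given the final history and all other inputs, is at most $\eta+|Z|/2$ in absolute value. By Jensen's inequality,
$$\|b_{il}\|_{2r}\le\eta+64r^2/H=\eta(1+1/r).$$
Then (B.2) gives $\mathbb ES^2\le64e^2r^4\eta^{2r-3}\|\alpha\|_2^2$. Conditioning on $\mathcal T$ alone proves (B.1).

**Step 4: from $\lambda=0$ to all $\lambda$.** For $|\lambda|\le1$ and small $h$,
$$1+(\lambda+h)\alpha_i\chi_i=\tfrac12(1+2h\alpha_i\chi_i)+\tfrac12(1+2\lambda\alpha_i\chi_i).$$
Both brackets are densities with respect to the uniform law. Condition on which rows come from the second component, and on their values. The law of this information does not depend on $h$. What remains is a private protocol on the other rows, to which (B.1) applies.

Hence, for any event $E$, the derivative of $\mathbb P_\lambda(\mathcal T\in E)$ in $\lambda$ is at most twice the right side of (B.1) in absolute value. Integrate over $[-1,1]$ and use $32e<90$. ∎

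### C. Proof of Proposition 1

A polynomial is *odd* if all of its monomials have odd total degree. We use the fact that, for Gaussian polynomials of bounded degree, all $L^n$ norms with $1\le n<\infty$ are equivalent, with constants independent of the dimension (Janson, 1997).

**Step 1: a ring that transmits a parity.** Put $\psi=2\rho_0/(1+\rho_0^2)$. For sites $j\in\mathbb Z_{r+1}$, let $u_j,v_j$ be jointly normal and standard, with $\operatorname{Cov}(u_j,v_{j+1})=\psi$ and all other covariances zero. Site $j$ has two clients, holding
$$x_{j,\pm}=(u_j\pm v_j)/\sqrt2.$$
The covariance $\Gamma$ of these $2(r+1)$ variables has eigenvalues $1\pm\psi$.

Omit one site $\omega$ and number the others $1,\dots,r$ in cyclic order. For $s\in\{\pm1\}^r$, observe only $\xi_j=x_{j,s_j}$, $1\le j\le r$. Call this a *window*. Put $\tau_0=1$, $\tau_j=s_1\cdots s_j$ and $\chi(s)=\tau_r$.

The variables $\tau_j\xi_j=(\tau_ju_j+\tau_{j-1}v_j)/\sqrt2$ have a tridiagonal covariance $T$, with diagonal entries $1$ and off-diagonal entries $\psi/2$. Gaussian regression gives
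$$\mathbb E[v_1\mid\xi]=\frac12\sum_j(T^{-1})_{1j}(\tau_ju_j+\tau_{j-1}v_j),$$
$$\mathbb E[u_r\mid\xi]=\frac{\tau_r}2\sum_j(T^{-1})_{rj}(\tau_ju_j+\tau_{j-1}v_j).$$
Let $\mathbb E_s$ denote the uniform average over $s$, and put $\beta=(T^{-1})_{1r}/2$. The $\tau_j$ are orthonormal under $\mathbb E_s$, so
$$\mathbb E_s\,\chi(s)\,\mathbb E[v_1\mid\xi]=\beta u_r,\qquad \mathbb E_s\,\chi(s)\,\mathbb E[u_r\mid\xi]=\beta v_1. \tag{C.1}$$
By varying $\omega$, every $u_j$ and every $v_j$ occurs on a right side of (C.1).

The tridiagonal recursion gives $\det T=(1+\rho_0^2)^{-r}\sum_{j=0}^r\rho_0^{2j}$. Hence
$$|\beta|=\frac{(\psi/2)^{r-1}}{2\det T}\ge\tfrac12(1-\rho_0^4)\rho_0^{r-1}. \tag{C.2}$$

Identity (C.1) suffices to hide a mean shift to first order. For the higher orders we couple several rings.

**Step 2: an algebraic lemma.** For a symmetric $m\times m$ matrix $A$, a set $U\subset[m]$ with $A_{UU}$ invertible, and $a\notin U$, put
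$$n_{U,a}=e_a-\sum_{b\in U}(A_{aU}A_{UU}^{-1})_b\,e_b .$$
Call a product tensor of order $j$ *admissible* if $j-1$ of its factors are coordinate vectors, with index set $U$, and the remaining factor is $n_{U,a}$ for some $a\notin U$.

**Lemma 4.** *For every odd $J$ there is an $m$ such that, for a dense set of positive definite $A$, the admissible tensors span $(\mathbb R^m)^{\otimes j}$ for every odd $j\le J$. For $J=1$, one may take $m=1$ and any $A>0$.*

*Proof.* The last sentence is immediate. We first prove a claim.

*Claim.* Let $j$ be odd, and let $\Phi$ be a $j$-linear form on a Euclidean space of dimension at least $j$. If $\Phi$ vanishes whenever one argument is orthogonal to all the others, then $\Phi=0$.

The case $j=1$ is trivial. Let $j\ge3$. By induction on $e^\perp$, the form vanishes when two arguments equal a vector $e$ and the rest are orthogonal to $e$. Take linearly independent $b_1,\dots,b_{j-1}$. Write $b_i=b_i'+b_i''$, where $b_i''$ is the projection of $b_i$ on the span of the others. Then
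$$\Phi(b_1,\dots,b_{j-1},b_i')=\Phi(\dots,b_i',\dots,b_i')+\Phi(\dots,b_i'',\dots,b_i')=0,$$
by the induction step and the hypothesis, respectively. The $b_i'$ span the same space as the $b_i$. On its orthogonal complement, $\Phi(b_1,\dots,b_{j-1},\cdot)$ vanishes by hypothesis. Continuity proves the claim.

Now take a dense sequence $y_1,y_2,\ldots$ in $\mathbb R^J$, any $J$ of which are linearly independent. For odd $j\le J$, impose the following linear conditions on a $j$-linear form $\Phi$:

(∗) $\Phi$ vanishes when $j-1$ arguments are among the $y_b$ and the remaining argument is orthogonal to those $j-1$.

These conditions imply the hypothesis of the claim. To see this, first perturb the $j-1$ arguments, within the orthogonal complement of the remaining one, so that they are linearly independent. Then approximate them by $y_b$'s, using continuity of orthogonal projection at independent tuples. So (∗) forces $\Phi=0$. The space of forms is finite-dimensional, so the conditions involving only $y_1,\dots,y_m$ already do so, for some $m\ge J$ and all odd $j\le J$.

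Let $A_0$ be the Gram matrix of $y_1,\dots,y_m$. Its principal submatrices of order at most $J$ are invertible. Suppose an array $L$ on $[m]^j$ is orthogonal to all admissible tensors of $A_0$. Fix all indices but one, and let $U$ be the set of fixed indices.

The coefficients in $n_{U,a}$ are those of the projection of $y_a$ on $\operatorname{span}\{y_b:b\in U\}$. So the fibre $a\mapsto L(\dots,a,\dots)$ equals $a\mapsto\langle y_a,v\rangle$ for some $v$ in that span. Every fibre therefore lies in $E=\{(\langle y_a,v\rangle)_a:v\in\mathbb R^J\}$, and so $L\in E^{\otimes j}$. That is, $L(b_1,\dots,b_j)=\Phi(y_{b_1},\dots,y_{b_j})$ for a $j$-linear form $\Phi$. Since each $v$ lies in the stated span, $\Phi$ satisfies (∗) for $y_1,\dots,y_m$. Hence $L=0$.

The admissible tensors thus span at $A_0$. After multiplication by $\det A_{UU}$, their entries are polynomials in $A$. So, for each $j$, some maximal minor is a nonzero polynomial on symmetric matrices. The product of these minors is nonzero on a dense set. ∎

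**Step 3: representing odd polynomials.** Take $A$ from Lemma 4, close to $(1-\psi^2)^{-1/2}I$, and let $\Sigma=A\otimes\Gamma$. Its eigenvalues are close to $\{(1+\rho_0)/(1-\rho_0)\}^{\pm1}$. Since $\sqrt\kappa=(1+\rho)/(1-\rho)$, this gives the assertions about the spectrum. For $J=1$, take $A=(1-\psi^2)^{-1/2}$ exactly.

The vector $x$ consists of $m$ rings $x^1,\dots,x^m$. Expectations and norms in $x$ now refer to $\mathcal N(0,\Sigma)$, with density $\phi_0$.

Let $\mathcal W$ be the set of triples $w=(U,a,\omega)$ with $U\subset[m]$, $a\notin U$ and $\omega\in\mathbb Z_{r+1}$. The pattern $O(w,s)$ observes every ring in $U$, the window $(\omega,s)$ of ring $a$, and nothing else. These patterns are distinct and incomplete.

We claim that, for each odd polynomial $F$ of degree at most $j\le J$, there are odd polynomials $G_w$ of degree at most $j$ such that
$$\frac1{|\mathcal W|}\sum_w\mathbb E_s\,\chi(s)\,\mathbb E[G_w\mid x_{O(w,s)}]=F,\qquad\max_w\|G_w\|_2\le B\|F\|_2, \tag{C.3}$$
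where $B=Cr^C\rho_0^{-r}\ge1$.

For $n\in\mathbb R^m$, write $x[n]=\sum_bn_bx^b$. The residual $x[n_{U,a}]$ is independent of the rings in $U$, and its covariance is proportional to $\Gamma$. Observing $O(w,s)$ is equivalent to observing those rings and the window of the residual.

Let $f$ be one of the linear forms $u_i,v_i$, and let $h$ be a polynomial in the rings in $U$. By (C.1), there are $\omega$ and another such form $f'$ with
$$\mathbb E_s\,\chi(s)\,\mathbb E\big[h\,f'(x[n_{U,a}])\mid x_{O(w,s)}\big]=\beta\,h\,f(x[n_{U,a}]). \tag{C.4}$$

A monomial $f_1(x^{b_1})\cdots f_j(x^{b_j})$ of odd degree is the value at $e_{b_1}\otimes\dots\otimes e_{b_j}$ of the multilinear map $(n_1,\dots,n_j)\mapsto\prod_if_i(x[n_i])$. By Lemma 4, it is a linear combination of products $h\,f(x[n_{U,a}])$ as in (C.4). The coefficients depend only on $A$ and $J$.

There are $O(r)$ variables, and their covariance is well conditioned. So the monomial coefficients of $F$ have $\ell_1$ norm at most $Cr^C\|F\|_2$. Together with $|\mathcal W|\le Cr$ and (C.2), this proves (C.3).

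**Step 4: matching the complete cases.** Let $\phi_\pm$ be the densities of $\mathcal N(\pm\mu,\Sigma)$, where $\mu=te_1$. Put
$$\ell_O=\mu_O^\top\Sigma_O^{-1}x_O,\qquad\sigma_O=\tfrac12\mu_O^\top\Sigma_O^{-1}\mu_O,$$
so that $\phi_\pm(x_O)=\phi_0(x_O)e^{\pm\ell_O-\sigma_O}$. Write $\ell,\sigma$ for the complete pattern.

Below, sums over $O$ run over the patterns $O(w,s)$. Put $\pi=(1-\varpi)/2$ and $\pi_O=\pi\,2^{-r}/|\mathcal W|$. For polynomials $G_w$ to be chosen, define
$$D_O=\chi(s)\,\mathbb E[G_w\mid x_O],\qquad\tilde g_O^\pm=\pi_O(1\pm D_O)e^{\mp\ell_O+\sigma_O}.$$
Each $\tilde g^\pm_O$ depends only on $x_O$, and $\tilde g_O^\pm\phi_\pm=\pi_O(1\pm D_O)\phi_0$ on that pattern. The remaining mass goes to the complete pattern. Direct substitution gives
$$\phi_+\Big(1-\sum_O\tilde g_O^+\Big)-\phi_-\Big(1-\sum_O\tilde g_O^-\Big)=2e^{-\sigma}\phi_0\Psi,\qquad\Psi=F-\sum_O\pi_OD_OE_O, \tag{C.5}$$
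where
$$F=\sinh\ell-\sum_O\pi_Oe^{\sigma_O}\sinh(\ell-\ell_O),\qquad E_O=e^{\sigma_O}\cosh(\ell-\ell_O).$$

We make $\Psi$ small one order of $t$ at a time. Expand
$$F=\sum_{j\text{ odd}}t^jF^{(j)},\qquad E_O=1+\sum_{j\ge2\text{ even}}t^jE_O^{(j)}.$$
The coefficients are odd and even polynomials, respectively, of degree at most $j$. The variances of $\ell_O/t$ and the numbers $\sigma_O/t^2$ are at most $\sqrt\kappa$. So, for $|t|\le1$, coefficients of bounded order have bounded norms, and Taylor remainders satisfy the usual bounds in $L^2$. All of these bounds are uniform in $r$.

For $j=1,3,\dots,J$ in turn, use (C.3) to choose $G_w^{(j)}$, with corresponding $D_O^{(j)}$, so that
$$\sum_O\pi_OD_O^{(j)}=F^{(j)}-\sum_{i<j,\ i\text{ odd}}\ \sum_O\pi_OD_O^{(i)}E_O^{(j-i)}.$$
The right side is odd and has degree at most $j$, because centered Gaussian conditional expectation preserves both properties. By induction and equivalence of norms, $\|G_w^{(j)}\|_2\le CB^{(j+1)/2}$.

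Set $G_w=\sum_{j\le J}t^jG_w^{(j)}$. All terms of $\Psi$ up to order $J$ cancel, and $\Psi$ is odd in $t$. For $|t|\le1/B$ we obtain
$$\|G_w\|_2\le C|t|B,\qquad\|\Psi\|_1\le C|t|^{J+2}B^{(J+1)/2}. \tag{C.6}$$

**Step 5: valid mechanisms.** Let $g_O^\pm$ be $\tilde g_O^\pm$ clipped to $[0,2\pi_O]$, and let $g^\pm_{[K]}=1-\sum_Og_O^\pm$. All other patterns get probability zero. These mechanisms are exactly MAR, and $g^\pm_{[K]}\ge1-2\pi=\varpi$.

Clipping is inactive when $|D_O|\le1/4$ and $|\ell_O|+\sigma_O\le1/4$. By (C.6), equivalence of norms and Markov's inequality, the complementary event has probability at most $C(|t|B)^{2q}$. Since $|g_O^\pm-\tilde g^\pm_O|\le|\tilde g^\pm_O|$, the Cauchy–Schwarz inequality gives
$$\int|g_O^\pm-\tilde g_O^\pm|\,\phi_\pm\le C\pi_O(|t|B)^q. \tag{C.7}$$
Similarly, if $\bar G_w$ is $G_w$ clipped to $[-\frac12,\frac12]$, then $\|G_w-\bar G_w\|_1\le C(|t|B)^q$.

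Let $\nu$ be the law of a complete case under $(\mu,\Sigma,g^+)$. Define two auxiliary laws $Q^\pm$ for one observed row:

- With probability $1-\pi$, output a complete row from $\nu$.
- Otherwise, draw $w$ uniformly and $x\sim\phi_0$. Draw $s$ with mass function $2^{-r}\{1\pm\chi(s)\bar G_w(x)\}$, and output $x_{O(w,s)}$.

On the pattern $O(w,s)$, the density of $Q^\pm$ is $\pi_O\phi_0\{1\pm\chi(s)\mathbb E[\bar G_w\mid x_O]\}$. Put
$$\delta=|t|^{J+2}B^{(J+1)/2}+(|t|B)^q.$$
By the two clipping bounds, the incomplete parts of $Q^\pm$ and of the true observed laws differ by at most $C\delta$ in $L^1$. In particular, the true complete-case masses are within $C\delta$ of $1-\pi$. By (C.5)–(C.7), the two true complete-case densities differ by at most $C\delta$ in $L^1$. So each true observed law is within $C\delta$ of the corresponding $Q^\pm$. Replacing all $N$ rows costs at most $CN\delta$ in total variation.

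**Step 6: applying Lemma 3.** Under $Q^\pm$, condition on which rows are complete, on their values, and on $(w,x)$ for the other rows. This information has the same law under both signs. Only the window signs remain random, with $\alpha_i=\bar G_{w_i}(x_i)$.

Treat the two clients at each site of each ring as one party. The cells of that party depend only on its own signs. Flipping one sign changes two cells, so the transcript is $2\epsilon$-differentially private in each sign. Lemma 3 applies with $\eta=\tanh\epsilon$, and (C.6) gives $\mathbb E\|\alpha\|_2\le C\sqrt N|t|B$. Adding $CN\delta$ proves (3.1).

Steps 4 and 5 act row by row, and Lemma 3 allows different $\alpha_i$. So subject-specific values $t_i$ are also covered. ∎

### D. Proofs of Theorem 2 and Corollary 2

We use Le Cam's two-point bound. If a real target differs by $\Delta$ between two models whose transcript laws are within total variation distance $1/2$, then the worst-case expected absolute error is at least $\Delta/4$.

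Under $\mathcal N(\pm te_1,\Sigma)$ with $0<t\le1$, the values of $\mathbb P(x_1\le0)$ differ by at least $ct$. The error of $\widehat P$ on this event is at most its total variation error.

Additional coordinates and clients are filled with independent standard normal variables, and additional clients always observe. Conditioning on these variables reduces the problem to that of Proposition 1.

**Proof of Theorem 2(a).** If $\kappa\le e^{4\epsilon}$, then $\gamma>1/2$. The classical bound for complete data, with $t=cN^{-1/2}$, suffices.

Otherwise put $\eta=\tanh\epsilon$. Choose $\rho_0<\rho$, $\delta_0>0$ and $\gamma'$ with
$$(1+\delta_0)\frac{\log(1/\rho_0)}{2\log(1/\eta)}<\gamma'<\gamma .$$
Take
$$r=\Big\lceil\frac{(1+\delta_0)\log N}{2\log(1/\eta)}\Big\rceil,\qquad t=N^{-\gamma'}.$$
Then $tB\le N^{-\delta_1}$ for large $N$, where $\delta_1>0$ depends only on the exponents just chosen.

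Choose an odd $J$ with $\gamma'(J+3)/2\ge2$, and $q\ge1$ with $q\delta_1\ge2$. The first term of (3.1) is at most $Cr^2N^{-\delta_0/2}$. Since $B\le1/t$, the second is at most $CNt^{(J+3)/2}\le C/N$. The third is also at most $C/N$.

So (3.1) tends to zero at a polynomial rate, and the risk is at least $ct\ge N^{-\gamma}$ for large $N$. The construction uses $2m(r+1)=O(\log N)$ clients. ∎

**Proof of Theorem 2(b).** Take $J=m=1$, $\rho_0=\rho$, $q=3$ and $r=\lfloor K/2\rfloor-1$. Put
$$t=\frac{c}{r^2(\tanh\epsilon)^rB\sqrt N},$$
with $c$ small enough that the first term of (3.1) is at most $1/4$. For fixed $K$, the other terms are $O(N^{-1/2})$, and $tB\le1$ for large $N$. Le Cam's bound and $B=Cr^C\rho^{-r}$ give the result. ∎

**Proof of Corollary 2.** Use the parameters from the proof of Theorem 2(a). Let $Y\sim\mathcal N(0,1)$ and $x\mid Y\sim\mathcal N(\pm tYe_1,\Sigma)$. Both joint laws are centered Gaussian, with covariance
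$$\begin{pmatrix}1&\pm te_1^\top\\ \pm te_1&\Sigma+t^2e_1e_1^\top\end{pmatrix}.$$
They have the same univariate margins, and their parameters lie in $\Theta$ for large $N$.

When $|Y|\le\log N$, use the mechanisms of Proposition 1 with $tY$ in place of $t$. Otherwise make the row complete. These mechanisms belong to $\mathcal G$ because $Y$ is always observed.

Condition on all the responses, whose law is the same in both models. With probability $1-o(1)$ they are all at most $\log N$ in absolute value. Then (3.1) applies with $t\log N$ in place of $t$, and it still tends to zero.

The two correlations are $\pm t(\Sigma_{11}+t^2)^{-1/2}$. The two regression coefficients are $\pm t\,e_1^\top(\Sigma+t^2e_1e_1^\top)^{-1}e_1$. Each pair differs by at least $ct$, so Le Cam's bound applies. If $\kappa\le e^{4\epsilon}$, use the same pair of laws with $\Sigma=I$, $t=cN^{-1/2}$ and complete data. ∎
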